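# How Many Random Bits Make a Mistake Bound Hold Almost Surely?

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization lowers the number of mistakes of a weighted majority vote from about twice that of the best pool member to about the same number. We determine how many random bits are needed for this gain to occur with probability one, on every infinite sequence of trials that is fixed in advance.

Let the pool be a finite class of at least two functions. Allow the algorithm $b(t)$ bits in total during its first $t$ trials, with $b$ nondecreasing. If $\sum_t 2^{-b(t)}/t$ converges, the factor one is attainable up to $o(t)$ additional mistakes. If it diverges, a single sequence forces the factor two for every value of the bits. The same test separates the randomized from the deterministic value of every on-line problem with finitely many actions and a subadditive, Lipschitz cost, whatever the feedback.

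With full feedback we also give an exact test for every regularly growing regret rate $R(t)$ between $\sqrt{t\log\log t}$ and $o(t)$. When $t2^{-b(t)}/R(t)$ is monotone up to constant factors, regret $O(R(t))$ is attainable almost surely if and only if
$$\sum_t \frac{2^{-b(t)}}{R(t)\log (t/R(t))}<\infty .$$
For regret on all subintervals, the test is the same series without the logarithm.

## 1 Introduction

A master algorithm faces a sequence of trials. In each one it sees the binary predictions of a pool, makes a prediction of its own, and is then told the label. Let $m_t$ be the least number of mistakes of a pool member in the first $t$ trials. The master's *regret* is its own number of mistakes minus $m_t$.

Littlestone and Warmuth [LW92] found a gap of a factor of two in this problem. Every deterministic master can be forced to make $2m_t$ mistakes, and their algorithm *WM* comes arbitrarily close to that coefficient. Their randomized algorithm *WMR* comes arbitrarily close to the coefficient one.

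They also examined how much independence the randomization must have. For the expected number of mistakes, one random real number can be reused in all trials. Their bound on the number of mistakes actually made needs a stronger condition, which they meet by drawing afresh in every trial. A learner runs only once, so the second kind of bound is the one that describes its experience. We ask how much randomness such a bound requires.

A *budget* is a nondecreasing function $b$ from the positive integers to the nonnegative integers. A *$b$-bit algorithm* is given an infinite string $\omega$ of fair bits. Its action in trial $t$ depends only on its observations and on the first $b(t)$ bits of $\omega$. The sequence of trials is infinite and may depend on the algorithm, but it is fixed before $\omega$ is drawn.

For every finite pool of at least two functions we prove the following.

1. Regret $o(t)$ is attainable almost surely if and only if $\sum_t 2^{-b(t)}/t<\infty$. When the series diverges, the coefficient of $m_t$ cannot be brought below two.
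2. Let $R$ be a rate between $\sqrt{t\log\log t}$ and $o(t)$ that is admissible in the sense defined below. Regret $O(R(t))$ is attainable almost surely if and only if an explicit series $S(b,R)$ converges. If $t2^{-b(t)}/R(t)$ is monotone up to constant factors, this is equivalent to convergence of the series displayed in the abstract.
3. For the same rates, regret $O(R(t))$ on all subintervals of the first $t$ trials is attainable almost surely if and only if $\sum_t 2^{-b(t)}/R(t)<\infty$.

For example, $\log\log t+\log\log\log t$ bits leave the coefficient at two, while $\log\log t+2\log\log\log t$ bits reduce it to one. The threshold for the best possible rate, $\sqrt{t\log\log t}$, lies at $\frac12\log t+\frac12\log\log\log t$ bits.

Section 2 proves the first statement as a case of a general zero-one law. That law also covers Hannan's theorem [Han57], Blackwell approachability [Bla56], bandit feedback and metrical task systems.

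Sections 3 and 4 prove the second statement. Within $t$ trials an adversary can spoil about $t/R(t)$ values of the random bits. Repeating this at every doubling of $t$ suggests the series of statement 3. For ordinary regret, that guess is wrong. An attack on many values makes the labels partly predictable, and our algorithm lets the other values profit from this. The profit protects them for a number of further doublings proportional to $\log(t/R(t))$.

Section 5 proves the third statement, where earlier profit is of no use. Section 6 summarizes the results.

The two extremes, no randomness and unlimited randomness, are well understood [CL06, FHMM23]. Between them, standard pairwise independent sampling [CG89] gives almost sure regret $o(t)$ with $O(\log t)$ bits. Barely random algorithms [RWS94, CM24] use a bounded number of bits, with guarantees in expectation. The view of such an algorithm as a team of deterministic ones is developed in [CM24]. Restarting with fresh bits is used in [KKKM14] to turn expected bounds into bounds with high probability. Limited randomness against an opponent who watches the play is studied in [NO00]. We know of no earlier exact test for almost sure guarantees on fixed sequences.

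We borrow three tools. Lemma 2.1 is the calculation behind the leftover hash lemma [ILL89]. Exponential potentials for balancing go back to Spencer [Spe77]. Responding to the majority of an odd set is a device from coding with feedback [Ber64, GZ24].

Some restriction on the adversary is necessary. One who sees the master's predictions can run the Halving Algorithm on the values of $\omega$. It then guesses all but $b(t)$ of the first $t$ predictions, so no budget $o(t)$ is of any use.

**Notation and assumptions:** We write $\log$ for the logarithm to base 2. A *seed* is a finite prefix of $\omega$. *Epoch $k$* consists of the $2^k$ trials $2^k,\dots,2^{k+1}-1$. Pool members are deterministic and do not see the master's predictions.

A positive function $R$ is an *admissible rate* if, for all large $t$,

- $R(t)/\sqrt t$ is nondecreasing,
- $R(t)/t$ is nonincreasing and tends to 0, and
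- $R(t)\ge c\sqrt{t\ln\ln t}$ for a constant $c>0$.

Series involving $R$ start at a sufficiently large index.

## 2 A Zero-One Law

An *on-line problem* has a finite set of actions and an arbitrary set of possible trials, which may occur in any order. A trial specifies what the algorithm sees before acting. It also specifies, as a function of the action, what the algorithm sees afterwards.

A *play* is a finite sequence of pairs (trial, action). Each play $P$ has a real cost $\Phi(P)$, and the empty play costs 0. We assume that there is a constant $C$ such that, for all plays $P$ and $Q$,
$$\Phi(PQ)\le\Phi(P)+\Phi(Q),\qquad |\Phi(PQ)-\Phi(Q)|\le C|P|. \tag{2.1}$$
By rescaling we take $C=1$. In particular $|\Phi(P)|\le|P|$. We write $\Phi_t$ for the cost of the first $t$ trials.

Define
$$v_{det}=\inf_{L,A}\ \sup\ \Phi_L/L,\qquad v_{rand}=\inf_{L,A}\ \sup\ \mathbf E(\Phi_L)/L .$$
Both suprema range over sequences of $L$ trials. In the first infimum $A$ is deterministic. In the second it uses any fixed finite number of fair bits. Since there are finitely many actions, rounding probabilities shows that unrestricted randomization gives the same $v_{rand}$.

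We begin with a lemma that bounds the number of bad seeds independently of how many seeds there are. Identify $\{0,1\}^d$ with the field $GF(2^d)$ through a basis, and let $\pi$ select the first $r\le d$ bits.

**Lemma 2.1:** *Let $\alpha_1,\dots,\alpha_q$ list every field element equally often, and let $f_1,\dots,f_q:\{0,1\}^r\to[-1,1]$. At most $2^r/\varepsilon^2$ elements $\sigma$ satisfy*
$$\frac1q\sum_{m=1}^q\big(f_m(\pi(\alpha_m\sigma))-\mathbf E f_m\big)>\varepsilon,$$
*where $\mathbf E f_m$ is the mean of $f_m$.*

**Proof.** Give the pairs $(m,y)$ the uniform measure, and put
$$f(m,y)=f_m(y),\qquad \chi_\sigma(m,y)=2^r\,\mathbf 1[y=\pi(\alpha_m\sigma)]-1.$$
The average in the statement is $\langle f,\chi_\sigma\rangle$. Also
$$\langle\chi_\sigma,\chi_\tau\rangle=2^r\Pr_m[\pi(\alpha_m(\sigma-\tau))=0]-1.$$
This is 0 for $\sigma\ne\tau$ and $2^r-1$ for $\sigma=\tau$. Bessel's inequality gives $\sum_\sigma\langle f,\chi_\sigma\rangle^2\le2^r$. $\square$

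**Theorem 2.1:** *Consider an on-line problem satisfying (2.1), and let $b$ be a budget.*

*(a) If $\sum_t2^{-b(t)}/t<\infty$, there is a $b$-bit algorithm such that, on every sequence, $\limsup\Phi_t/t\le v_{rand}$ with probability one.*

*(b) If the series diverges, then for every $b$-bit algorithm there is a sequence on which $\limsup\Phi_t/t\ge v_{det}$ for every $\omega$.*

**Proof of (a).** For each $j\ge1$ choose a length $L_j$ and an algorithm $A_j$, using $r_j$ bits, whose expected cost on any $L_j$ trials is at most $(v_{rand}+1/j)L_j$.

Let $d_k=\min(b(2^k),\lfloor k/2\rfloor)$. Cauchy condensation gives $\sum_k2^{-d_k}<\infty$. We can therefore choose $k_1<k_2<\cdots$ such that
$$r_j\le d_k\ \text{ and }\ j^2L_j2^{d_k}\le2^k\quad\text{for all }k\ge k_j,\qquad \sum_{k\ge k_j}2^{-d_k}\le \frac{2^{-j-r_j}}{j^3}.$$

Consider an epoch $k$ with $k_j\le k<k_{j+1}$, and let $\sigma$ be the first $d_k$ bits of $\omega$. Divide the epoch into $j$ equal *segments* and a remainder. The segment length is the largest multiple of $L_j2^{d_k}$ not exceeding $2^k/j$. The remainder then has at most $jL_j2^{d_k}\le 2^k/j$ trials.

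Cut each segment into blocks of $L_j$ trials. In its $m$th block, start $A_j$ afresh with the bits $\pi(\alpha_m\sigma)$ of Lemma 2.1, taking $d=d_k$ and $r=r_j$. Outside the segments, use any fixed action.

Fix the sequence of trials and a segment. Let $f_m(y)$ be the cost of its $m$th block when $A_j$ uses the bits $y$, divided by $L_j$. Apply Lemma 2.1 with $\varepsilon=1/j$. By subadditivity, for all but $j^22^{r_j}$ seeds, the segment costs at most $v_{rand}+2/j$ times its length.

The probability that this fails for some segment of epoch $k$ is at most $j^32^{r_j-d_k}$. These probabilities have a finite sum. By the Borel–Cantelli lemma, almost surely only finitely many segments fail. The first $t$ trials consist of complete segments and $o(t)$ other trials, and $j$ tends to infinity. So (2.1) gives $\Phi_t\le v_{rand}t+o(t)$.

**Proof of (b).** We build the sequence in stages $D=2,3,\dots$. Suppose $t_0\ge1$ trials are fixed when stage $D$ begins, and let $t_i=D^it_0$. Since
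$$\sum_{t_i\le t<t_{i+1}}2^{-b(t)}/t\le D\,2^{-b(t_i)},$$
we have $\sum_i2^{-b(t_i)}=\infty$.

In step $i\ge1$ of the stage, choose a seed of length $b(t_i)$ that extends no seed chosen earlier in this stage. Given this seed and the trials already fixed, the algorithm is deterministic on trials $t_{i-1}+1,\dots,t_i$. Choose these trials so that they cost at least $v_{det}(t_i-t_{i-1})-1$ as a play on their own. By (2.1), every $\omega$ extending the seed has
$$\Phi_{t_i}/t_i\ge v_{det}-3/D .$$

The chosen seeds define disjoint events of probabilities $2^{-b(t_i)}$. Since these would sum to infinity, after finitely many steps no seed is left to choose. The lengths $b(t_i)$ are nondecreasing, so at that point every $\omega$ extends a chosen seed. End the stage there. Every $\omega$ is thus handled in every stage. $\square$

No budget improves the constant in (a). To see this, choose times with $t_i/t_{i-1}\to\infty$. Between consecutive times, choose trials of expected cost at least $v_{rand}(t_i-t_{i-1})-1$. Then (2.1) and Fatou's lemma give $\mathbf E(\limsup\Phi_t/t)\ge v_{rand}$.

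**Corollary 2.1:** *Let the pool be a finite class of at least two binary functions. If $\sum_t2^{-b(t)}/t$ converges, some $b$-bit master makes at most $m_t+o(t)$ mistakes almost surely, on every sequence. If it diverges, every $b$-bit master has a sequence with $m_t\le t/2$ on which its fraction of mistakes has upper limit 1 for every $\omega$.*

**Proof.** Regret satisfies (2.1), and $v_{rand}\le0$ by the bound on the expected mistakes of *WMR* [LW92, Corollary 6.1]. For the second part, use only an instance on which two pool members differ, so that $m_t\le t/2$. Let $\Phi$ count the master's mistakes. Then $v_{det}=1$. $\square$

Here are three other costs that satisfy (2.1).

- Regret in a finite game, with any feedback. For bandits with at least two arms, $v_{rand}=0<v_{det}$ [ACFS02].
- The length of the play times the distance from the average vector payoff to a nonempty compact convex set, when payoffs are bounded. This is Blackwell's problem.
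- In a finite metrical task system with bounded task costs, the algorithm's cost minus $c\ge0$ times the optimal cost. Let both start in a state of their choice, and add the diameter of the metric to the cost of every nonempty play.

Whenever $v_{rand}<v_{det}$, the same series decides which of the two is attainable.

## 3 Simulating All Seeds at Once

For the remaining results we assume full feedback. It costs nothing to allow $N\ge2$ actions. In each trial the master receives a *vote* $p$, which is a probability vector on the actions. It chooses an action $\lambda$ and then sees a loss vector $\ell\in[0,1]^N$. Its *excess* in that trial is $\ell(\lambda)-\langle p,\ell\rangle$. Binary prediction is the case $N=2$. We write $e_i$ for the unit vector of action $i$.

For a pool of $n$ members, take the exponentially weighted average with learning rate $\sqrt{8(\ln n)/t}$ as the vote. By [CL06, Theorem 2.3], for every sequence and every $t$,
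$$\sum_{\tau\le t}\langle p_\tau,\ell_\tau\rangle\le m_t+\sqrt{2t\ln n}+\sqrt{(\ln n)/8}. \tag{3.1}$$
These votes do not depend on the master's actions. It therefore suffices to control the total excess on an arbitrary fixed sequence of votes and losses.

Our master works out an action for every possible seed, and then takes the action of its actual seed. It uses the following operation.

**Lemma 3.1:** *Given finitely many weights $w_\sigma\ge0$ and a vote $v$, there are probability vectors $x_\sigma$ with $\sum_\sigma w_\sigma(x_\sigma-v)=0$, of which all but at most $N-1$ are unit vectors.*

**Proof.** Lay intervals of lengths $w_\sigma$ end to end. Cut their union into $N$ pieces in the proportions $v$. Let $x_\sigma(i)$ be the fraction of the interval of $\sigma$ that lies in piece $i$. If $w_\sigma=0$, let $x_\sigma=e_1$. Only an interval with a cut point in its interior gives a vector that is not a unit vector. $\square$

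We call this *splitting a group of seeds according to $v$*. A seed is *cut* if $x_\sigma$ is not a unit vector.

**Algorithm WMS:** *The algorithm runs for $T$ trials with $K$ seeds. Its parameters are $\rho\ge\sqrt T$ and $0<a\le2T$. Let $\theta=a/(2T)$. Each seed $\sigma$ has three counters $M_\sigma$, $X_\sigma$ and $E_\sigma$, all initially zero. After each trial the following permanent changes of status take effect.*

- *A seed **overflows** when $M_\sigma\ge a$. From then on $M_\sigma$ is frozen.*
- *A seed becomes **watched** when $X_\sigma\ge\rho$.*
- *A watched seed is **lost** when $E_\sigma\ge\rho$. It remains watched, and $E_\sigma$ is frozen.*

*The weight of a seed is $e^{\theta M_\sigma}$, or 0 if it has overflowed. In a trial with vote $p$, choose an action $i^*$ with $p(i^*)\ge1/N$ and proceed as follows.*

1. *Split the watched seeds according to $p$. Let $G$ be the set of those that are cut and not lost.*
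2. *Split the unwatched seeds according to*
$$p'=p+\frac1{N^2}\sum_{\sigma\in G}\frac{\max(E_\sigma,0)}{\rho}\,(x_\sigma-e_{i^*}).$$
3. *A cut seed takes action $i^*$. Every other seed takes the action given by $x_\sigma$.*
4. *On seeing $\ell$, add $\langle x_\sigma-v_\sigma,\ell\rangle$ to every unfrozen $M_\sigma$, where $v_\sigma\in\{p,p'\}$ is the vote used for $\sigma$. Add 1 to $X_\sigma$ for every cut seed. Add $\langle e_{i^*}-x_\sigma,\ell\rangle$ to $E_\sigma$ for every $\sigma\in G$.*

The vector $p'$ is a vote. Its coordinates sum to one, and only coordinate $i^*$ can have decreased, by at most $(N-1)/N^2$.

Step 2 is where the unwatched seeds make their profit. They lean in the direction opposite to the rounding errors of the watched seeds, and so they gain when the adversary exploits those errors.

**Lemma 3.2:** *Run WMS on any sequence. Let $Z_\sigma(t)$ be the total excess of seed $\sigma$ after $t$ trials. Let $X_\sigma$ denote the final value of that counter, and let $D$ be the final number of lost seeds.*

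*(a) At most $Ke^{-a^2/(4T)}$ seeds overflow.*

*(b) $\sum_\sigma X_\sigma\le2NT$, and at most $NT/\rho$ seeds become watched.*

*For a seed $\sigma$ that never overflows:*

*(c) $Z_\sigma(t)\le a+\rho+X_\sigma$ for all $t\le T$.*

*(d) If $\sigma$ is never lost, then $Z_\sigma(t)\le a+4\rho$ for all $t\le T$.*

*(e) If $\sigma$ is never watched, then $Z_\sigma(T)\le a+2\rho-D\rho/(2N^2)$.*

**Proof.** For (a), let $\Psi=\sum_\sigma e^{\theta M_\sigma}$. In one trial the increments $\Delta_\sigma$ of the $M_\sigma$ satisfy $|\theta\Delta_\sigma|\le1$. By Lemma 3.1 they also satisfy $\sum_\sigma w_\sigma\Delta_\sigma=0$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the trial multiplies $\Psi$ by at most $1+\theta^2$. Each overflowed seed contributes at least $e^{\theta a}$ to $\Psi$. Their number is thus at most $Ke^{\theta^2T-\theta a}=Ke^{-a^2/(4T)}$.

Part (b) holds because each trial cuts at most $N-1$ watched seeds and at most $N-1$ unwatched seeds.

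For the remaining parts, let $B(t)$ be the sum of $\langle p'-p,\ell\rangle$ over the first $t$ trials, and let $\varphi(E)=\max(E,0)^2/(2\rho)$. If $\delta_\sigma$ is the increment of $E_\sigma$ in a trial, then
$$\langle p'-p,\ell\rangle=-\frac1{N^2}\sum_{\sigma\in G}\varphi'(E_\sigma)\,\delta_\sigma .$$
The derivative $\varphi'$ is $1/\rho$-Lipschitz and $|\delta_\sigma|\le1$. Hence
$$\varphi'(E_\sigma)\,\delta_\sigma\ge\varphi(E_\sigma+\delta_\sigma)-\varphi(E_\sigma)-\frac1{2\rho}.$$
Sum over the trials, using $|G|<N$ and $T/\rho\le\rho$. With the $E_\sigma$ evaluated at time $t$, this gives
$$B(t)\le\frac1{N^2}\Big(\frac{N\rho}2-\sum_\sigma\varphi(E_\sigma)\Big).$$
Every lost seed has $\varphi(E_\sigma)\ge\rho/2$. Therefore
$$B(t)\le\rho\ \text{ for all }t,\qquad B(T)\le\rho-\frac{D\rho}{2N^2}. \tag{3.2}$$

If seed $\sigma$ takes action $\lambda$ in a trial, its excess is
$$\langle e_\lambda-x_\sigma,\ell\rangle+\langle x_\sigma-v_\sigma,\ell\rangle+\langle v_\sigma-p,\ell\rangle .$$
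The middle terms sum to $M_\sigma<a$. The last terms sum to $B(t')$, where $t'\le t$ is the last trial that $\sigma$ began unwatched.

The first term vanishes unless $\sigma$ is cut, and it is never more than 1. So the first terms sum to at most $X_\sigma$. With (3.2) this proves (c). It also proves (e), since a seed that is never watched has $X_\sigma<\rho$.

For (d), the first terms contribute at most $\lceil\rho\rceil\le2\rho$ before $\sigma$ is watched. Afterwards they contribute exactly $E_\sigma<\rho$. $\square$

## 4 Rates of Regret

Fix an admissible rate $R$ and a budget $b$, and put
$$\rho_k=R(2^k),\qquad u_k=2^k/\rho_k,\qquad h_k=\log u_k,\qquad g_k=u_k2^{-b(2^k)} .$$
Thus $g_k$ is the probability of $u_k$ seeds of length $b(2^k)$. We have $u_k\to\infty$. Choose $k_0\ge2$ so large that the conditions on $R$ hold from $2^{k_0}$ on and, for $k\ge k_0$,
$$h_k\ge1,\quad \rho_k\ge2^{k/2},\quad \sqrt2\,\rho_k\le\rho_{k+1}\le2\rho_k,\quad h_k\le h_{k+1}\le h_k+\tfrac12 . \tag{4.1}$$

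Group the indices $k\ge k_0$ into consecutive *eras*, where an era that starts at $\kappa$ contains $\lceil h_\kappa\rceil$ indices. Define
$$S(b,R)=\sum_{\text{eras }I}\ \max_{k\in I}g_k .$$
In an era $I$ that starts at $\kappa$ we have $h_\kappa\le h_k\le\frac32h_\kappa$. Consequently
$$\tfrac23\le\sum_{k\in I}1/h_k\le2 . \tag{4.2}$$

**Theorem 4.1:** *Let $R$ be an admissible rate and $b$ a budget with $S(b,R)<\infty$. For each $N$ there is a $b$-bit algorithm whose total excess, on every sequence of votes and losses, is almost surely at most $O(R(t))$. Hence every finite pool has a $b$-bit master with almost sure regret $O(R(t))$ under full feedback.*

**Proof.** Act arbitrarily before epoch $k_0$. In each epoch $k\ge k_0$, start *WMS* afresh with
$$T=2^k,\qquad K=2^{b(2^k)},\qquad \rho=\rho_k,\qquad a=a_k=3\sqrt{2^k\ln k},$$
and follow the seed formed by the first $b(2^k)$ bits of $\omega$. Admissibility gives $a_k=O(\rho_k)$.

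Fix the sequence, and let $D_k$ be the number of seeds lost in epoch $k$. This number does not depend on $\omega$. Classify the epochs in increasing order.

- Epoch $k$ is *sheltered* if there is an earlier anchor $j$ with $k\le j+h_j/4$.
- Otherwise it is an *anchor* if $D_k\ge\sqrt{u_k}$.
- Otherwise it is *quiet*.

Each sheltered epoch belongs to exactly one anchor. Give each epoch sheltered by anchor $j$ the allowance
$$A_j=\frac{2\sqrt{u_j}\,\rho_j}{N^2h_j}.$$
There are at most $h_j/4$ such epochs. Their allowances total at most $D_j\rho_j/(2N^2)$, which is the profit in Lemma 3.2(e).

Call a seed *bad* in an epoch if it overflows, or if one of the following holds.

- The epoch is quiet and the seed is lost.
- The epoch is an anchor and the seed becomes watched.
- The epoch is sheltered by $j$ and $X_\sigma>A_j$.

We show that the probabilities of being bad have a finite sum. By Lemma 3.2(a), overflow in epoch $k$ has probability at most $k^{-9/4}$.

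In a quiet epoch, the probability of being lost is at most $g_k2^{-h_k/2}=O(g_k/h_k)$.

In an epoch $k$ sheltered by $j$, (4.1) gives $\rho_k\le u_j^{1/4}\rho_j$ and $h_k\le\frac98h_j$. By Lemma 3.2(b), the probability that $X_\sigma>A_j$ is at most
$$\frac{2N2^k}{A_j}\,2^{-b(2^k)}=N^3g_k\,\frac{h_j\,\rho_k}{\sqrt{u_j}\,\rho_j}\le N^3g_kh_j2^{-h_j/4}=O(g_k/h_k).$$
By (4.2), $\sum_kg_k/h_k\le2S(b,R)$. This takes care of the quiet and the sheltered epochs.

In an anchor $k$, the probability of becoming watched is at most $Ng_k$. Within an era that starts at $\kappa$, anchors are more than $h_\kappa/4$ apart, so the era contains at most four of them. The anchors therefore contribute at most $4N\,S(b,R)$.

By the Borel–Cantelli lemma, almost every $\omega$ is bad in only finitely many epochs. Fix such an $\omega$. Infinitely many epochs are unsheltered, so we can choose an unsheltered epoch $k_1$ from which on $\omega$ is never bad.

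Consider a time $t$ in an epoch $k\ge k_1$. By Lemma 3.2(d), a quiet epoch $j\ge k_1$ contributes at most $a_j+4\rho_j$ to the excess, whether or not it is complete. The same holds for an incomplete anchor. A complete anchor $j$ contributes at most $a_j+2\rho_j-D_j\rho_j/(2N^2)$, by (e). Each epoch $i$ that it shelters contributes at most $a_i+\rho_i+A_j$, by (c).

The anchor's profit pays for these allowances. So the total excess at time $t$ is at most
$$2^{k_1}+\sum_{j=k_1}^k(a_j+4\rho_j).$$
Since the $\rho_j$ grow geometrically, this is $O(\rho_k)=O(R(t))$. The claim about pools follows from (3.1). $\square$

Replacing $b(t)$ by $\min(b(t),\lfloor\log t\rfloor)$ keeps $S(b,R)$ finite. The algorithm can therefore be run with at most $t$ seeds, and with polynomially many operations on real numbers in trial $t$.

We turn to the converse. For a binary predictor, let $z_t$ be its number of mistakes in the first $t$ trials minus $t/2$. If every trial uses an instance on which two pool members differ, the regret is at least $z_t$.

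**Lemma 4.1:** *Suppose the first $t_0$ labels are fixed. Let $J$ be a set of deterministic predictors with $|J|$ odd, and let $A>0$. One can append at most $|J|(2A+1+t_0)$ labels so that at least half of the predictors have $z_t\ge A$ at some time between $t_0$ and the end.*

**Proof.** Keep a current set, initially $J$. Whenever a member has $z_t\ge A$, remove it, and remove one other member if any is left. The size of the set stays odd until the set is empty.

While the set is nonempty and no removal is due, append the label that contradicts its majority. This raises the sum of $z$ over the current set by at least $1/2$.

A member starts with $z\ge-t_0/2$, and it takes part in a trial only while $z<A$. Its net rise while in the set never exceeds $A+1/2+t_0/2$. So the set is empty after the stated number of trials. At least half of its members were removed for reaching $A$. $\square$

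**Theorem 4.2:** *Let $R$ be an admissible rate and $b$ a budget with $S(b,R)=\infty$. Let the pool contain two distinct binary functions. For every $b$-bit master there is a sequence on which, with probability one, the regret divided by $R(t)$ has upper limit $\infty$.*

**Proof.** Select from each era an index at which $g_k$ is largest. Keeping every third era, with a suitable offset, we obtain indices $k_1<k_2<\cdots$ with $\sum_ig_{k_i}=\infty$.

Two whole eras lie between $k_{i-1}$ and $k_i$, so $k_i-k_{i-1}\ge2h_{k_{i-1}}$. By (4.1),
$$h_{k_i}\le h_{k_{i-1}}+\tfrac12(k_i-k_{i-1})\le k_i-k_{i-1}.$$
With $T_i=2^{k_i}$, it follows that $T_{i-1}\le R(T_i)\le T_i/2$.

Every trial uses an instance on which the two functions differ. We choose the labels in stages $C=1,2,\dots$, each made up of consecutive steps. Step $i$ fixes the labels of trials $T_{i-1}+1,\dots,T_i$. At the start of a stage no string $\omega$ is marked.

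In step $i$, let $U$ be the set of unmarked seeds of length $b(T_i)$. Each defines a deterministic predictor up to time $T_i$. If $u_{k_i}<8C$, choose the labels arbitrarily. Otherwise let $J\subseteq U$ have the largest possible odd size not exceeding $u_{k_i}/(8C)$. Then
$$|J|\ge\tfrac13\min\big(|U|,\ u_{k_i}/(8C)\big).$$

Apply Lemma 4.1 with $t_0=T_{i-1}$ and $A=CR(T_i)$. It needs at most $|J|\cdot4CR(T_i)\le T_i/2$ trials, so it finishes by time $T_i$. Fill the remaining trials arbitrarily. Mark the seeds of $J$ that reached $A$, together with all their extensions.

If $\mu$ is the unmarked probability, such a step reduces it by at least $\frac16\min(\mu,\,g_{k_i}/(8C))$. Since $u_{k_i}\to\infty$ and $\sum_i g_{k_i}=\infty$, we reach $\mu\le2^{-C}$ after finitely many steps. End the stage then.

By the Borel–Cantelli lemma, almost every $\omega$ is marked in all late stages. A string marked in stage $C$ has $z_t\ge CR(t)$ at some time $t$ of that stage. $\square$

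**Corollary 4.1:** *Let the pool be a finite class of at least two binary functions, and let $R$ be admissible. A $b$-bit master with almost sure regret $O(R(t))$ on every sequence exists if and only if $S(b,R)<\infty$. If $t2^{-b(t)}/R(t)$ is within constant factors of a monotone function, this is equivalent to*
$$\sum_t\frac{2^{-b(t)}}{R(t)\log(t/R(t))}<\infty .$$

**Proof.** The first claim combines Theorems 4.1 and 4.2. By Cauchy condensation, the displayed series converges exactly when $\sum_kg_k/h_k$ does.

Suppose the monotone function is nonincreasing. Then the maximum of $g_k$ over an era is at most a constant times its minimum over the preceding era. By (4.2), $\sum_k g_k/h_k$ and $S(b,R)$ converge together. If the function is nondecreasing, $g_k$ is bounded away from zero and both diverge. $\square$

The lower end of the admissible range cannot be improved by any budget. With independent fair labels, $2z_t$ is a simple random walk. The law of the iterated logarithm and Fubini's theorem then give a fixed sequence on which the regret is almost surely not $o(\sqrt{t\log\log t})$.

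## 5 Regret on Subintervals

When the best pool member changes with time, one wants a guarantee on each stretch of trials separately, as in [LW92, Section 3]. Let $I_t$ be the largest regret on any subinterval of the first $t$ trials. On each subinterval the master is compared with the member that is best there. Earlier profit now offers no protection, and the logarithm disappears from the test.

**Theorem 5.1:** *Let the pool be a finite class of at least two binary functions, let $R$ be admissible, and let $b$ be a budget.*

*(a) If $\sum_t2^{-b(t)}/R(t)<\infty$, some $b$-bit master has $I_t=O(R(t))$ almost surely, on every sequence.*

*(b) Otherwise, every $b$-bit master has a sequence on which $\limsup I_t/R(t)=\infty$ for every $\omega$.*

By condensation, the series in the theorem converges exactly when $\sum_kg_k$ does.

**Proof of (a).** We obtain the votes by projected gradient descent [Zin03]. Keep a probability vector $y_\tau$ on the $n$ members, and vote with their $y_\tau$-average. If $c_\tau\in[0,1]^n$ lists their losses, let $y_{\tau+1}$ be the Euclidean projection of $y_\tau-c_\tau/\sqrt\tau$ onto the simplex. For each member $i$,
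$$\langle y_\tau-e_i,c_\tau\rangle\le\frac{\sqrt\tau}2\big(\|y_\tau-e_i\|^2-\|y_{\tau+1}-e_i\|^2\big)+\frac n{2\sqrt\tau}.$$
The squared distances are at most 2. Summing shows that the votes have regret at most $(n+1)\sqrt t$ on every subinterval of the first $t$ trials. It remains to bound the total excess in absolute value.

In epoch $k$, use the parameters of Theorem 4.1 in a simpler version of *WMS*. No seed is watched, and all seeds use the vote $p$. A seed overflows when $|M_\sigma|\ge a_k$. Split the seeds with $M_\sigma\ge0$ and those with $M_\sigma<0$ separately. The weights are $|\sinh\theta M_\sigma|$, or 0 after overflow.

For $|\delta|\le1$ we have
$$\cosh(y+\delta)\le(1+\delta^2)\cosh y+\delta\sinh y .$$
So the proof of Lemma 3.2(a) applies to $\sum_\sigma\cosh\theta M_\sigma$, and overflow has probability at most $2k^{-9/4}$.

Each trial cuts fewer than $2N$ seeds, so $X_\sigma>\rho_k$ has probability at most $2Ng_k$. A seed that avoids both events has $|Z_\sigma|\le a_k+\rho_k$ throughout the epoch. Both bounds on the probabilities are summable. Almost surely, then, the total excess is $O(R(t))$ in absolute value at all times up to $t$. The excess on a subinterval is the difference of two such totals.

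**Proof of (b).** Use an instance on which two members differ, and proceed in stages $C=1,2,\dots$. At the start of a stage nothing is marked.

During trials $2^{k-1}+1,\dots,2^k$, take the unmarked seeds of length $b(2^k)$ one at a time. Contradict each for $\lceil2C\rho_k\rceil$ consecutive trials, and mark it together with its extensions. Its regret on that interval is at least $C\rho_k$. Fill any unused trials arbitrarily.

For large $k$ there is time for at least $u_k/(8C)$ seeds, which have total probability at least $g_k/(8C)$. Since $\sum_kg_k=\infty$, every $\omega$ is marked after finitely many values of $k$. Then begin the next stage. $\square$

## 6 Conclusion

On sequences fixed in advance, the almost sure coefficient of the best member's mistakes passes from two to one with no intermediate value. A single series locates the change, and it does so for every problem satisfying (2.1). Faster rates of regret need more bits.

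Table 6.1 gives examples for a finite class of at least two binary functions. In it $\frac12<\alpha<1$, and budgets are specified up to an additive constant.

| Almost sure guarantee | Budget $b(t)$ | Attainable exactly when |
|---|---|---|
| regret $o(t)$ | $\log\log t+c\log\log\log t$ | $c>1$ |
| regret $O(t^\alpha)$ | $(1-\alpha)\log t+c\log\log\log t$ | $c>1$ |
| regret $O(\sqrt{t\log\log t})$ | $\frac12\log t+c\log\log\log t$ | $c>\frac12$ |
| $I_t=O(t^\alpha)$ | $(1-\alpha)\log t+\log\log t+c\log\log\log t$ | $c>1$ |

Table 6.1: Thresholds for the number of random bits

Several questions remain. Algorithm *WMS* needs full feedback to simulate the other seeds, and we do not know the exact test for polynomial rates under bandit feedback. Our budgets and rates are functions of the number of trials. It would be closer to the mistake-bound model to make them functions of $m_t$. One could also bound the expected number of bits read, instead of the number available.
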